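# Two Unbiased Comparisons per User Determine a Metric of Negative Type When Ideal Points Are Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference between two items is a triplet comparison whose anchor, the user's ideal point, is hidden. We study when a metric can be learned from a few such comparisons per user, with no item features and no bound on the dimension. Users are drawn from an unknown crowd, independently of the queries.

Suppose that the metric has negative type, that ideal points are items, and that every item is somebody's ideal point. We show that two unbiased comparisons per user then determine the metric exactly, as the unique solution of a semidefinite program. This covers every Mahalanobis or kernel distance on every embedding, as well as $\ell_1$ and tree metrics. One comparison does not suffice. For binary responses with a linear link, general metrics on $N$ items need $\Omega(\log N)$ comparisons per user.

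For bounded configurations and responses, we give a finite-sample guarantee that adapts to the dimension of the crowd and tolerates ideal points that are only near items. With $K$ users, random pairs, fixed dimension at least two and bounded relative popularity, its squared-error rate $(N/K)^{1/4}$ is optimal up to a logarithm. Under a known logistic link with sufficient noise, $O(\log(1/\varepsilon))$ binary responses per user, with repeated queries, give accuracy $\varepsilon$ whatever the dimension and the number of items.

## 1 Introduction

A diner says that she prefers ramen to pizza. Her reason, which she does not give, is that ramen is closer to her favorite dish, pho. In the ideal point model (Coombs, 1950), her answer is the triplet (pho; ramen, pizza) with its first entry erased. Such answers are plentiful, but each person supplies only a few.

Wang, So and Vinayak (2024) studied what this erasure costs when items have known features in $\mathbb R^d$ and the metric is a Mahalanobis distance. They proved that $d$ comparisons per user over generic items can be consistent with every such distance. They then obtained recovery with fewer comparisons when the items cluster on low-dimensional subspaces. The accompanying talk (So, 2024) asks about nonlinear representations, kernels and structured sets of users.

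The first two extensions look unpromising. A rich representation makes the items affinely independent, and then even unlimited comparisons reveal nothing if ideal points can lie anywhere. The diner's ideal point, however, is itself a dish. This leads to the question:

> *If ideal points are items, how many comparisons per user are needed to learn a metric that has no features and no dimension bound?*

**Contributions.** Throughout, users are drawn independently of the queries.

1. For general metrics on $N$ items, a uniform crowd and the linear link, constant accuracy takes $\Theta(\log N)$ comparisons per user (Section 3).
2. For negative type, two unbiased comparisons give exact recovery, provided that every item has positive popularity. The popularities need not be known (Theorem 3). Conversely, every mean and covariance of preferences is explained by a model of negative type (Theorem 4).
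3. On a compact geodesic item space with a crowd of full support, two binary responses determine a Lipschitz dissimilarity of negative type up to scale. The link can be any unknown shared function with positive slope at zero (Theorem 5).
4. For bounded configurations we give a polynomial-time estimator (Theorem 6), a matching lower bound in fixed dimension (Theorem 7), and guarantees for logistic responses (Theorem 8).

The main tool is a loss for metrics that is *quadratic* in a user's vector of dissimilarities. Two comparisons per user therefore determine its expectation. This expectation is minimized at the true metric, although no user's anchor is ever located.

### 1.1 Related work

Xu and Davenport (2020) introduced simultaneous metric and preference learning. Canal et al. (2022) gave guarantees with order $d$ comparisons per user, and Wang et al. (2024) treated smaller budgets. These works use given features. Wang et al. also show that, for unrestricted ideal points, the items must *quadratically span* the space, which takes order $d^2$ items.

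Our results do not contradict their impossibility theorem. Its alternative ideal points may lie anywhere and may depend on the queries, and our model rules out both.

With observed anchors, there are guarantees for unknown embeddings (Jain et al., 2016) and kernel metrics (Tatli et al., 2025). With hidden anchors and no features, the problem is known as unfolding. De Soete et al. (1986) fit a parametric model to paired comparisons. Chen et al. (2021) and Arias-Castro et al. (2023) prove recovery in fixed dimension, using a growing number of responses from each person.

A crowd can also be treated as a mixture. Tensor methods use third moments and rank conditions (Oh and Shah, 2014). Mixtures of $N$ rankings are identified by groups of $\lfloor\log_2N\rfloor+1$ comparisons (Mao and Wu, 2022). We do not need to identify the mixture.

Several of our tools have earlier sources.

- The loss is a convex conjugate built from Rao's (1982) quadratic entropy.
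- Minimizing its expectation is a dual form of the *cross moment* problem, which maximizes the expected largest coordinate of a random vector with given mean and covariance (Mishra et al., 2012; Ahipaşaoğlu et al., 2019). Theorem 4 is closely related to the extremal distributions of that problem. What we add is that ideal point crowds of negative type are extremal, and that their metric is the unique and stable dual certificate.
- Removing logistic bias by repeated queries and a truncated series follows Aiyer and Shao (2026). Our addition is an analysis in which the number of repetitions can be independent of the dimension.

## 2 Preliminaries

**Negative type.** Let $\mathcal X$ be a set of $N\ge2$ items. A *dissimilarity* is a symmetric nonnegative function $\rho$ on $\mathcal X^2$ that vanishes on the diagonal. We also view it as a matrix. It has *negative type* if $z^\top\rho z\le0$ whenever $\sum_xz_x=0$. On an infinite set, this is required of every finite subset.

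By Schoenberg (1938), negative type is equivalent to
$$\rho(x,y)=\|\phi(x)-\phi(y)\|^2$$
for some map $\phi$ into a Hilbert space. The triangle inequality is not required. Examples include squared and unsquared Mahalanobis distances on any embedding, $\ell_p$ distances for $1\le p\le2$, and tree metrics (Deza and Laurent, 1997). The learner sees only the names of the items.

**The crowd.** A user has a random ideal point $u$, drawn from a bounded distribution in the Hilbert space. We use the following terms.

- Her *profile* $v\in\mathbb R^N$ has entries $v_x=\|\phi(x)-u\|^2$.
- Her *anchor* $a$ is a nearest item, with ties broken by a fixed rule.
- The *popularity* $\mu$ is the law of $a$.
- The crowd is *anchored* if $\tau:=\mathbb E\,v_a$ is zero.

In an anchored crowd $v=\rho(\cdot,a)$. We use this formula to define anchored crowds for every dissimilarity, of negative type or not.

**Responses.** A query is a pair $(x,y)$, and we write $\psi(x,y)=v_x-v_y$. Users are drawn independently of each other and of the queries. Given the user, responses are independent, also when a query is repeated.

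- An *unbiased* response $R$ satisfies $\mathbb E[R\mid u]=\psi(x,y)$. The continuous responses of Wang et al. are unbiased, and remain so after adding any centered noise.
- A *binary* response $Y\in\{\pm1\}$ with link $f$ satisfies $\mathbb E[Y\mid u]=f(\psi(x,y))$. The *linear link* is $f(t)=t/4$ on $[-4,4]$, for which $4Y$ is unbiased. The *logistic link* is $f(t)=\tanh(\beta t/2)$ with $\beta>0$.

**Moments.** Let $H=I-\mathbf 1\mathbf 1^\top/N$, and put
$$q=\mathbb E[Hv],\qquad \Sigma=\operatorname{Cov}(Hv).$$
Two unbiased responses per user determine all $\mathbb E\,\psi(x,y)$ and $\mathbb E[\psi(x,y)\psi(x',y')]$. Since $(Hv)_x=\frac1N\sum_y\psi(x,y)$, they determine $(q,\Sigma)$. Under the linear link they determine nothing more.

**Notation.** We write $\bar v$ for the average entry of a vector or matrix, and $G^+$ for a pseudoinverse. Matrix norms are operator norms unless marked $F$. The letters $c,C$ denote positive absolute constants, and $C_\beta$ depends only on $\beta$.

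## 3 An impossibility result for general metrics

Anchoring alone does not make a constant budget sufficient.

**Theorem 1.**

(a) *Let $N=2^k$ and $1\le m\le k/12$. There are two metrics on $N$ items, with values in $[0,1]$, that differ by $1/4$ on half of all ordered pairs and have the following property. Under the uniform anchored crowd and the linear link, a user's responses to any $m$ queries have the same joint law for both.*

(b) *For any metric, any anchored crowd and any even $m$,*
$$\big(\min_a\mu_a\big)^{1/m}\rho(x,y)\le\big(\mathbb E\,\psi(x,y)^m\big)^{1/m}\le\rho(x,y).$$

The proof is in Appendix A. By (b), $O(\log N)$ unbiased comparisons per user give any fixed accuracy for a uniform crowd. By (a), this order is necessary even with infinitely many users.

Two further obstacles remain within negative type.

*One comparison is not enough.* Take the path metric of a cycle on $N\ge4$ items, which embeds in $\ell_1$, and the uniform anchored crowd. A reflection exchanges any two given items, so $\psi(x,y)$ is symmetric about zero. Under any odd link, every single response is a fair coin, however the items are arranged on the cycle.

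*Anchoring cannot simply be dropped.* If $\phi'$ is any affinely independent embedding, then every vector in $\mathbb R^N$ is, up to an additive constant, the profile of some point under $\phi'$. The responses of any crowd can then be reproduced under $\phi'$, for any number of comparisons.

## 4 Exact recovery with negative-type structure

### 4.1 A quadratic loss for metrics

For a candidate dissimilarity $r$ of negative type and $v\in\mathbb R^N$, define
$$\ell(r;v)=\sup\Big\{\tfrac12p^\top rp-\langle p,v\rangle:\ p\in\mathbb R^N,\ \textstyle\sum_xp_x=1\Big\}.$$
The weights $p_x$ may be negative, and this is what makes the loss quadratic in $v$. Put $G_r=-\frac12HrH\succeq0$ and $c_r=Hr\mathbf 1/N$.

**Lemma 2.** *Let $r$ have negative type.*

(a) *We have $\ell(r;Hv)=\ell(r;v)+\bar v$. For $w\perp\mathbf 1$,*
$$\ell(r;w)=\tfrac12\bar r+\tfrac14(c_r-w)^\top G_r^+(c_r-w)$$
*if $c_r-w$ is in the range of $G_r$, and $\ell(r;w)=\infty$ otherwise.*

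(b) *If $r(x,y)=\|\phi(x)-\phi(y)\|^2$ and $v_x=\|\phi(x)-u\|^2$ for some $u$, then $\ell(r;v)\le0$.*

(c) *For every $v$, all items $a,x$ and every $t\in\mathbb R$,*
$$\ell(r;v)\ge-v_a+t\big(r(x,a)-v_x+v_a\big)-t^2r(x,a).$$

*Proof.* (a) The first identity holds because $p$ sums to one. Writing $p=\mathbf 1/N+z$ with $z\perp\mathbf 1$ turns the objective into $\frac12\bar r+\langle z,c_r-w\rangle-z^\top G_rz$. Maximize over $z$.

(b) Expanding the squares gives $\frac12p^\top rp-\langle p,v\rangle=-\|\sum_xp_x\phi(x)-u\|^2$.

(c) Take $p=(1-t)e_a+te_x$. ∎

For a vector $q'$ and a matrix $F$ with $N$ rows, let $W=[\,c_r-q',\ F\,]$ and define
$$\mathcal L(r;q',F)=\min_T\left\{\tfrac12\bar r+\tfrac14\operatorname{tr}T:\ \begin{pmatrix}G_r&W\\W^\top&T\end{pmatrix}\succeq0\right\}.$$
By the Schur complement, this equals $\frac12\bar r+\frac14\operatorname{tr}(W^\top G_r^+W)$ if the columns of $W$ are in the range of $G_r$. Otherwise it is $\infty$.

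Lemma 2(a) shows that a random vector $w\perp\mathbf 1$ with mean $q'$ satisfies
$$\mathbb E\,\ell(r;w)\le\mathcal L(r;q',F)\quad\text{if }\operatorname{Cov}(w)\preceq FF^\top,\tag{1}$$
with equality when $\operatorname{Cov}(w)=FF^\top$. The block matrix is linear in $(r,q',F,T)$, so minimizing $\mathcal L$ is a semidefinite program.

### 4.2 Learning from two moments

**Theorem 3 (Exact recovery).** *Let $\rho$ have negative type and let the crowd be anchored, with moments $(q,\Sigma)$. Write $\mathcal L(r)=\mathcal L(r;q,\Sigma^{1/2})$. Every $r$ of negative type satisfies*
$$\mathcal L(r)-\mathcal L(\rho)\ \ge\ \sum_a\mu_a\max_x\frac{\big(r(x,a)-\rho(x,a)\big)^2}{4\,r(x,a)},$$
*where $0/0=0$ and $s/0=\infty$ for $s>0$.*

*If every $\mu_a$ is positive, then $\rho$ is the unique minimizer of $\mathcal L$. In that case, no other dissimilarity of negative type, with any anchored crowd, has the same moments.*

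*Proof.* We have $v=\rho(\cdot,a)$ and $v_a=0$. Lemma 2(b), together with Lemma 2(c) at $t=0$, gives $\ell(\rho;v)=0$. By the equality case of (1) and Lemma 2(a),
$$\mathcal L(r)-\mathcal L(\rho)=\mathbb E\,\ell(r;v).$$
Optimizing Lemma 2(c) over $t$ and $x$ gives the inequality, and hence uniqueness. Another model with the same moments has the same function $\mathcal L$. Its dissimilarity minimizes $\mathcal L$ by the same inequality, so it equals $\rho$. ∎

The theorem needs no genericity, rank or spanning condition. It applies even when two comparisons do not identify the popularities, as for many points on a line under the squared distance.

The next result shows that two moments can distinguish nothing beyond negative type.

**Theorem 4 (Converse).** *For every $q\perp\mathbf 1$ and every $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$, there are a dissimilarity of negative type and an anchored crowd whose moments are $(q,\Sigma)$. Some popularities may be zero.*

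So under the linear link, two responses per user from any other dissimilarity are also explained by one of negative type. In this sense the class in Theorem 3 cannot be enlarged. It also follows that the assumptions of Theorem 3 cannot be refuted in general from two moments.

### 4.3 Learning from two bits with an unknown link

When items can be joined by paths of small steps, unbiasedness is not needed.

**Theorem 5.** *Let $\mathcal X$ be a compact geodesic metric space, such as a convex body. For $i=1,2$, let*

- *$\rho_i$ be a Lipschitz dissimilarity of negative type on $\mathcal X$;*
- *$\mu_i$ be a distribution of anchors on $\mathcal X$, with $\mu_1$ of full support;*
- *$f_i$ be a link with $f_i(0)=0$ that is differentiable at zero, with $f_i'(0)>0$.*

*If a user's two binary responses have the same joint law in both models, for every two queries, then $f_1'(0)\rho_1=f_2'(0)\rho_2$.*

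Theorems 4 and 5 are proved in Appendix B.

## 5 Approximate recovery from non-idealized data

We now allow finitely many users and crowds that are not anchored. In this section, items and ideal points lie in the unit ball, so $\rho\le4$ and $|\psi|\le4$. We measure error by
$$\operatorname{Err}(r)=\frac1N\sum_x\sum_a\mu_a\big(r(x,a)-\rho(x,a)\big)^2.$$
Besides $\tau$, two quantities enter the guarantee.

- The largest relative popularity is $\kappa=N\max_a\mu_a\in[1,N]$.
- The quantity $\theta_d$ is the least mean squared distance from $u$ to an affine subspace of dimension at most $d$. Equivalently, it is the sum of the eigenvalues of $\operatorname{Cov}(u)$ after the $d$ largest.

### 5.1 Unbiased responses

**Algorithm 1** (with tolerance $\delta$).

1. Give each user $k\le K$ two independent uniform pairs $(x_k,y_k),(x_k',y_k')\in\mathcal X^2$. Record the responses $R_k,R_k'$.
2. Compute
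$$\hat q=\frac NK\sum_kR_ke_{x_k},\qquad \hat S=\frac{N^2}{2K}\sum_kR_kR_k'\big(e_{x_k}e_{x_k'}^\top+e_{x_k'}e_{x_k}^\top\big).$$
Let $\hat\Sigma$ be the positive semidefinite part of $\hat S-\hat q\hat q^\top$.
3. Minimize $\mathcal L(r;q',F)$ over $r$ of negative type with entries at most $8$, and over $q',F$ with
$$\|q'-\hat q\|_\infty\le\delta,\qquad\|F-\hat\Sigma^{1/2}\|\le\sqrt{N\delta}.$$
Return the minimizing $\hat r$, or zero if the program is infeasible.

Step 3 is a semidefinite program of size polynomial in $N$. The algorithm does not use $\mu$, $\kappa$, $\tau$ or $d$.

**Theorem 6 (Recovery guarantee).** *Let $\rho$ have negative type, with items and ideal points in the unit ball. Let responses be unbiased and bounded in absolute value by $B\ge1$. For $\alpha\in(0,1)$, set $L=\log(2N/\alpha)$ and $\delta=C_0B^2\sqrt{NL/K}$, where $C_0$ is a large absolute constant. With probability at least $1-\alpha$, for every integer $d\ge1$,*
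$$\operatorname{Err}(\hat r)\le C\left(\tau+\theta_d+Bd\sqrt\kappa\,\Big(\frac{NL}K\Big)^{1/4}\right).$$

For a crowd of fixed dimension and bounded $\kappa$, the number of users is nearly linear in $N$. Since $\theta_N\le\tau$, polynomially many users suffice for every anchored crowd. No condition number appears.

The exponent $1/4$ cannot be improved, even in the plane.

**Theorem 7 (Lower bound).** *Let $N$ be a multiple of $8$ and let $K\ge N$. Suppose that queries are drawn as in Algorithm 1 and answered under the linear link. For every estimator $\hat r$, there are a configuration in the unit disc and an anchored crowd with $\kappa\le3/2$ such that*
$$\Pr\big[\operatorname{Err}(\hat r)\ge c\,(N/K)^{1/4}\big]\ge\tfrac14.$$

### 5.2 Logistic responses

Suppose that the link is logistic with known $\beta$. Ask each of the two pairs $s$ times. Convert the answers $Y_1,\dots,Y_s$ for a pair into
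$$R=\frac2\beta\sum_{j\le s,\ j\text{ odd}}\frac{Y_1\cdots Y_j}{j}.\tag{2}$$

**Theorem 8.** *Let $\rho$ have negative type, with items and ideal points in the unit ball. Let $\varepsilon\in(0,1/2)$, $\alpha\in(0,1)$ and $d\ge1$. Assume one of the following:*

(a) *$\beta\le1/3$ and $s\ge C_\beta\log(1/\varepsilon)$;*

(b) *$\beta$ is arbitrary and $s\ge C_\beta\log(\kappa d/\varepsilon)$.*

*Run Algorithm 1 on the responses (2), with the tolerance given in Appendix C.3. If*
$$K\ge C_\beta\,\kappa^2d^4\varepsilon^{-4}N\log(2N/\alpha)\log^4(2s),$$
*then $\operatorname{Err}(\hat r)\le C(\tau+\theta_d+\varepsilon)$ with probability at least $1-\alpha$.*

In case (a), each user gives $2s=O(\log(1/\varepsilon))$ bits, regardless of $N$, $d$ and $\mu$. Treating the remaining bias as an error in the moments would not give this, because moment errors are multiplied by $d$. We show instead that the biased moments are *exactly* those of a nearly anchored crowd in a larger Hilbert space.

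## 6 Further questions

**Other links.** For finite item sets, our exact result needs unbiased responses, and Theorem 1(a) is proved only for the linear link. Does a fixed number of logistic responses determine every finite metric of negative type? Does Theorem 8(a) hold for all $\beta$?

**Statistics.** Theorem 7 settles the dependence on $N$ and $K$ for random pairs in fixed dimension. The optimal dependence on $d$ and $\kappa$ is open, as is the gain from adaptive queries.

**Other structure.** Which natural classes of metrics are determined by three or four moments?

## Appendix A. Proof of Theorem 1

(a) Let $\mathcal X=\mathbb F_2^k$ and $n=100k$. We use a small-bias set of characters (Naor and Naor, 1993). Draw $\chi_1,\dots,\chi_n$ independently and uniformly from the characters of $\mathcal X$. For $z\ne0$, Hoeffding's inequality gives
$$\Pr\Big[\big|\tfrac1n\textstyle\sum_i\chi_i(z)\big|>\tfrac16\Big]\le2e^{-n/72}.$$
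Since $2^{k+1}e^{-100k/72}<1$, we can fix characters for which all these averages are at most $1/6$ in absolute value.

The number of products of at most $m$ of the $\chi_i$, including the empty product, is at most
$$(en/m)^m\le(1200e)^{k/12}<2^k.$$
Choose a character $\chi_*$ that is not such a product, and define
$$\rho_\pm(x,y)=\frac12\Big(1-\frac1n\sum_i\chi_i(x+y)\Big)\pm\frac1{16}\big(1-\chi_*(x+y)\big).$$
Off the diagonal, $\rho_+\in[5/12,17/24]$ and $\rho_-\in[7/24,7/12]$. In each interval the largest value is at most twice the smallest, so both are metrics. They differ by $1/4$ exactly where $\chi_*(x+y)=-1$.

As a function of the anchor, $\psi_\pm(x,y)=A_{xy}(a)\pm b_{xy}\chi_*(a)$, where $A_{xy}$ is in the span of the $\chi_i$ and $b_{xy}$ is a number. Expand a product of at most $m$ such expressions.

A term that depends on the sign $\pm$ contains an odd power of $\chi_*$. It is therefore a combination of characters, each equal to $\chi_*$ times fewer than $m$ of the $\chi_i$. These characters are nontrivial, so they have mean zero.

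Thus all moments of order at most $m$ agree. The probability of $m$ given responses is $\mathbb E\prod_j\frac12(1+Y_j\psi_j/4)$, which depends only on those moments.

(b) The triangle inequality gives $|\psi(x,y)|\le\rho(x,y)$, with equality when $a=y$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

First suppose that $\Sigma$ is positive definite on $\mathbf 1^\perp$. Let $w=q+\Sigma^{1/2}\xi$, where $\xi$ is a vector of independent uniform signs. Put
$$\Lambda(r)=\mathbb E\,\ell(r;w)=\mathcal L(r;q,\Sigma^{1/2}).$$
This function is lower semicontinuous on the closed cone of dissimilarities of negative type. It is finite exactly when $G_r$ is positive definite on $\mathbf 1^\perp$, as holds for $r_0=\mathbf 1\mathbf 1^\top-I$. Lemma 2(c) with $t=1/2$ gives
$$\Lambda(r)\ge\tfrac14\max_{x,y}r(x,y)-\|q\|_\infty.\tag{3}$$
So $\Lambda$ has a minimizer $r$. It is interior to the cone within the symmetric matrices with zero diagonal.

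Near $r$, the maximizer $p=p(w)$ in the definition of $\ell$ is unique and depends smoothly on $r$. It satisfies $rp-w\in\mathbb R\mathbf 1$, that is, $w=Hrp$. Differentiating $\Lambda$ in the entry $r(x,y)=r(y,x)$ gives
$$\mathbb E[p_xp_y]=0\qquad(x\ne y).$$
Since $\sum_yp_y=1$, it follows that $\mu_x:=\mathbb E\,p_x=\mathbb E\,p_x^2\ge0$ and $\sum_x\mu_x=1$.

Hence $p$ has the same first two moments as $e_a$ with $a\sim\mu$. Therefore $w=Hrp$ has the same first two moments as $Hr(\cdot,a)$, as required.

For general $\Sigma$, apply this to $\Sigma+\eta H$ with $0<\eta\le1$. By (3) and comparison with $r_0$, the minimizers stay bounded as $\eta\to0$. Take a convergent subsequence of the pairs $(r,\mu)$. Negative type is preserved in the limit, and the moments are continuous in $(r,\mu)$. ∎

### B.2 Proof of Theorem 5

Divide a geodesic from $x$ to $y$ into $n$ equal steps $x_0,\dots,x_n$. In model $i$, each $\psi_i(x_{j-1},x_j)$ is $O(1/n)$ uniformly in the anchor, and these terms sum to $\psi_i(x,y)$. Therefore
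$$\sum_jf_i\big(\psi_i(x_{j-1},x_j)\big)\longrightarrow f_i'(0)\,\psi_i(x,y)$$
uniformly in the anchor.

The means of these sums, and the means of products of two of them, are determined by the laws of two responses. After replacing $\rho_i$ by $f_i'(0)\rho_i$, the first two moments of $\psi_1$ and $\psi_2$ agree.

Fix $x\in\mathcal X$ and a finite $\eta$-net containing $x$. Let $v^i$ be the restriction of $\rho_i(\cdot,u)$ to the net, with $u\sim\mu_i$, and compute all losses on the net. The vectors $Hv^1$ and $Hv^2$ have the same first two moments. Lemma 2(a,b) gives
$$\mathbb E\,\ell(\rho_2;v^1)+\mathbb E\,\ell(\rho_1;v^2)=\mathbb E\,\ell(\rho_2;v^2)+\mathbb E\,\ell(\rho_1;v^1)\le0.$$

Let $a$ be a net point nearest to $u$, so that $v^i_a=O(\eta)$. Lemma 2(c) with $t=0$ gives $\ell(\rho_1;v^2)\ge-O(\eta)$.

Fix $\Delta>\max\rho_2$ and let $D=\rho_2(x,a)-v^1_x+v^1_a$. Lemma 2(c) with $t=D/(2\Delta)$ gives
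$$\ell(\rho_2;v^1)\ge\frac{D^2}{4\Delta}-O(\eta).$$
Hence $\mathbb E\,D^2=O(\eta)$. Since $D=\rho_2(x,u)-\rho_1(x,u)+O(\eta)$, letting $\eta\to0$ shows that $\rho_1(x,\cdot)=\rho_2(x,\cdot)$ almost everywhere under $\mu_1$. Continuity and full support give equality everywhere. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 6

We use the inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices (Bhatia, 1997, Theorem X.1.1). The next lemma is stated with some slack, which is needed in C.3.

**Lemma 9 (Stability).** *Let items and ideal points lie in the ball of radius $\sqrt2$. Let $a$ be any item assigned to each user, not necessarily a nearest one, and define $\tau,\mu,\kappa,\operatorname{Err}$ using $a$. Suppose that*
$$\|\hat q-q\|_\infty\le\delta,\qquad\|\hat\Sigma-\Sigma\|\le N\delta.\tag{4}$$
*Then for every $d\ge1$, Step 3 of Algorithm 1 gives*
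$$\operatorname{Err}(\hat r)\le C\big(\tau+\theta_d+d\sqrt{\kappa\delta}\big).$$

*Proof.* Since $\operatorname{Err}\le64$, we may assume $\delta\le1$. By (4), the triple $(\rho,q,\Sigma^{1/2})$ is feasible, and its objective is at most $\mathbb E\,\bar v$ by Lemma 2(a,b).

Let $(\hat r,q',F)$ be optimal. Its objective is finite, so $q'$ and the columns of $F$ are orthogonal to $\mathbf 1$. Also $\|q'-q\|_\infty\le2\delta$ and $\|F-\Sigma^{1/2}\|\le2\sqrt{N\delta}$.

*Step 1: a perturbed profile with nonpositive expected loss.* Write $u=\mathbb Eu+u^\parallel+u^\perp$, where $u^\parallel$ is the projection of $u-\mathbb Eu$ on the top $d$ principal directions. The two parts are uncorrelated, and $\mathbb E\|u^\perp\|^2=\theta_d$.

Let $\xi$ list the nonzero principal components of $u^\parallel$, normalized to have identity covariance. It has at most $d$ entries. Expanding $v_x$ about $\mathbb Eu$ gives
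$$Hv=q+A\xi+H\zeta,\qquad \zeta_x=-2\langle\phi(x)-\mathbb Eu,\,u^\perp\rangle,$$
for a matrix $A$ with $AA^\top\preceq\Sigma$. Hence $A=\Sigma^{1/2}O$ with $\|O\|\le1$.

Put $Z=(F-\Sigma^{1/2})O$, so that $\|Z\|_F^2\le4dN\delta$. Define
$$w=v-\zeta+(q'-q)+Z\xi.$$
Then $Hw=q'+FO\xi$ has mean $q'$ and covariance at most $FF^\top$. Moreover $\mathbb E\,\bar w=\mathbb E\,\bar v$. By (1) and optimality,
$$\mathbb E\,\ell(\hat r;w)\le\mathcal L(\hat r;q',F)-\mathbb E\,\bar v\le0.\tag{5}$$

*Step 2: the perturbation at the anchor.* We have
$$|\zeta_a|\le2\|\phi(a)-u\|\,\|u^\perp\|+2\|u^\perp\|^2,$$
so $\mathbb E|\zeta_a|\le\tau+3\theta_d$. If $Z_a$ is row $a$ of $Z$, Cauchy–Schwarz gives
$$\mathbb E|(Z\xi)_a|\le\big(\mathbb E\|Z_a\|^2\big)^{1/2}\sqrt d\le\big(\kappa\|Z\|_F^2/N\big)^{1/2}\sqrt d\le2d\sqrt{\kappa\delta}.$$
Consequently,
$$\mathbb E|w_a|\le2\tau+3\theta_d+2\delta+2d\sqrt{\kappa\delta}.\tag{6}$$

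*Step 3: the perturbation at a typical item.* Let $g_x=w_x-\rho(x,a)$. All distances are at most $2\sqrt2$, so
$$(v_x-\rho(x,a))^2\le32v_a,\qquad \zeta_x^2\le32\|u^\perp\|^2.$$
Since $\mathbb E\|Z\xi\|^2=\|Z\|_F^2$,
$$\frac1N\sum_x\mathbb E\,g_x^2\le4\big(32\tau+32\theta_d+4\delta^2+4d\delta\big).\tag{7}$$

*Step 4: conclusion.* Let $D_x=\hat r(x,a)-\rho(x,a)\in[-8,8]$. Apply Lemma 2(c) to $w$ with $t=D_x/16$, and use $\hat r\le8$:
$$\ell(\hat r;w)\ge-\tfrac32|w_a|+\frac{D_x^2}{32}-\frac{D_xg_x}{16}\ge-\tfrac32|w_a|+\frac{D_x^2}{64}-\frac{g_x^2}{16}.$$
Average over $x$, take expectations, and apply (5), (6) and (7). ∎

If the program is solved only to additive accuracy $\eta$, the right side of (5) becomes $\eta$, and the final bound increases by $64\eta$.

**Lemma 10 (Concentration).** *Let responses be conditionally independent and bounded by $B\ge1$, but possibly biased. Put*
$$\tilde v_x=\frac1N\sum_y\mathbb E[R\mid u,\text{query }(x,y)].$$
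*Take $\delta$ as in Theorem 6 and suppose that $\delta\le1$. With probability at least $1-\alpha$, (4) holds with $q=\mathbb E\,\tilde v$ and $\Sigma=\operatorname{Cov}(\tilde v)$.*

*Proof.* We use Bernstein's inequality in the following form (Tropp, 2012). Let $X_1,\dots,X_K$ be i.i.d. symmetric $n\times n$ matrices with $\|X_k\|\le b$ and $\|\mathbb EX_k^2\|\le\sigma^2$. With probability at least $1-2ne^{-t}$, their average is within $C(\sigma\sqrt{t/K}+bt/K)$ of its mean.

The estimates $\hat q$ and $\hat S$ have means $\mathbb E\,\tilde v$ and $\mathbb E\,\tilde v\tilde v^\top$. For a coordinate of $\hat q$, take $b=NB$ and $\sigma^2=NB^2$. For $\hat S$, take $b=N^2B^2$ and $\sigma^2=N^3B^4$, which is valid because
$$\Big(\frac{e_xe_{x'}^\top+e_{x'}e_x^\top}2\Big)^2\preceq\frac{e_xe_x^\top+e_{x'}e_{x'}^\top}2.$$
The assumption $\delta\le1$ implies $K\ge NL$. A union bound then gives
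$$\|\hat q-q\|_\infty\le CB\sqrt{NL/K},\qquad\|\hat S-\mathbb E\hat S\|\le CB^2N\sqrt{NL/K}.$$
As $\|q\|_\infty\le B$, the second bound also holds for $\|\hat q\hat q^\top-qq^\top\|$. Finally, taking the positive semidefinite part at most doubles the distance to $\Sigma\succeq0$. ∎

For unbiased responses $\tilde v=Hv$, so Lemmas 9 and 10 prove Theorem 6 when $\delta\le1$. When $\delta>1$, the theorem follows from $\operatorname{Err}\le64$. ∎

### C.2 Proof of Theorem 7

We construct two scales that differ by order $\varepsilon$, and whose moments differ only through a random term of order $\varepsilon^4$.

*The models.* Let $\varepsilon=(N/K)^{1/8}\le1$. Split the items into four equal classes, with labels $z_x\in\{\pm1,\pm\sqrt{1+\varepsilon}\}$. Call the classes labelled $\pm1$ *inner* and the others *outer*. Put
$$c_0=\frac1{4\sqrt{1+\varepsilon/4}},\qquad c_1=\frac1{4\sqrt{1+3\varepsilon/4}},\qquad h=(c_0-c_1)\varepsilon.$$
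By the mean value theorem, $\varepsilon/38\le c_0-c_1\le\varepsilon/16$.

Match the items of each outer class in pairs. Let $s_x=0$ on inner items. Give the two items in each outer pair opposite signs $s_x=\pm1$, independently and uniformly across pairs.

- In model $0$, $\phi(x)=(\sqrt{c_0}\,z_x,0)$, and the outer items have total popularity $1/4$.
- In model $s$, $\phi(x)=(\sqrt{c_1}\,z_x,\sqrt h\,s_x)$, and the outer items have total popularity $3/4$.

Popularity is uniform among inner items and among outer items. All points lie in the unit disc, and $\kappa=3/2$.

*Their moments.* In every model the crowd has mean zero and uncorrelated coordinates. The squared norm of an outer item exceeds that of an inner item by $c_0\varepsilon=c_1\varepsilon+h$. So $\mathbb E\psi$ is the same in all models.

The covariance of $\psi(x,y)$ and $\psi(x',y')$ in model $0$ is $\frac14(z_x-z_y)(z_{x'}-z_{y'})$. In model $s$ it is the same expression plus $3h^2(s_x-s_y)(s_{x'}-s_{y'})$. Given the queries, the response probabilities therefore satisfy
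$$P_s(Y,Y')-P_0(Y,Y')=\tfrac3{64}h^2\,YY'(s_x-s_y)(s_{x'}-s_{y'}).$$
In model $0$ we have $|\psi|\le2$, so $P_0\ge1/16$. Moreover $P_0$ depends only on the classes of the four items.

*Indistinguishability.* We use the second moment method for mixtures. Let $s,t$ be independent sign patterns, and let $o_\pm$ be the averages of $s_xt_x$ over the two outer classes. They are independent, and each is an average of $N/8$ independent signs.

Each pattern has mean zero on each class. So, given the classes of $x$ and $y$, the mean of $(s_x-s_y)(t_x-t_y)$ is a sum of two terms from $\{0,o_+,o_-\}$. For one user, this gives
$$\mathbb E_0\Big[\frac{P_sP_t}{P_0^2}\Big]\le1+\Big(\frac{3h^2}{64}\Big)^2\cdot64\cdot4(o_+^2+o_-^2)\le1+h^4(o_+^2+o_-^2).$$

An average $o$ of $n$ independent signs satisfies $\mathbb Ee^{\lambda o^2}\le(1-2\lambda/n)^{-1/2}$ for $0\le\lambda<n/2$. Hence the $\chi^2$ divergence between the mixture over $s$ and model $0$, for all $K$ users, obeys
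$$1+\chi^2\le\mathbb E\,e^{Kh^4(o_+^2+o_-^2)}\le(1-16Kh^4/N)^{-1}\le2.$$
The last step uses $h\le\varepsilon^2/16$. The total variation distance is thus at most $1/2$, and any test errs with probability at least $1/4$ in some model.

*Separation.* On pairs with $z_x=1$ and $z_a=-1$, the value of $\rho$ is $4c_0$ in model $0$ and $4c_1$ in every model $s$. These values differ by at least $\varepsilon/10$. In $\operatorname{Err}$, such pairs have equal weights, with total at least $1/32$.

Consider the test that chooses the value closer to the average of $\hat r$ on these pairs. Whenever it errs, $\operatorname{Err}(\hat r)\ge\frac1{32}(\varepsilon/20)^2$. Since $\varepsilon^2=(N/K)^{1/4}$, the theorem follows. ∎

### C.3 Proof of Theorem 8

The response (2) is bounded by $B=\max\{1,\frac2\beta(1+\log s)\}$. Let $\delta_0$ be the tolerance of Theorem 6 for this $B$. The assumption on $K$ ensures that $d\sqrt{\kappa\delta_0}\le\varepsilon$.

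Given the user, the mean of (2) is $\psi+b(\psi)$, where
$$b(t)=-\frac2\beta\sum_{j>s,\ j\text{ odd}}\frac{\tanh(\beta t/2)^j}{j}.$$
This follows from the series for $\operatorname{artanh}$. The function $b$ is odd, and it is holomorphic on the strip $|\operatorname{Im}(\beta t/2)|<\pi/4$, where $|\tanh(\beta t/2)|<1$. On each compact subset of the strip, $b$ tends to zero geometrically in $s$.

The vector in Lemma 10 is
$$\tilde v_x=(Hv)_x+\frac1N\sum_yb(\psi(x,y)).$$
Its entries sum to zero because $b$ is odd.

*Case (b).* Let $\eta=\max_{[-4,4]}|b|$. The assumption on $s$ gives $d\sqrt{\kappa\eta}\le\varepsilon$, and in particular $\eta\le1$. The means of $\tilde v$ and $Hv$ differ entrywise by at most $\eta$, and their covariances differ entrywise by at most $18\eta$. Run the algorithm with $\delta=\delta_0+18\eta$. Lemma 10 gives (4), and Lemma 9 gives the claim.

*Case (a).* Run the algorithm with $\delta=\delta_0$. Write
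$$\psi(x,y)=t_{xy}+\langle w_{xy},u\rangle,$$
where $t_{xy}=\|\phi(x)\|^2-\|\phi(y)\|^2\in[-1,1]$ and $w_{xy}=2(\phi(y)-\phi(x))$ has norm at most $4$.

Since $\beta\le1/3$, the closed discs of radius $4.5$ centered on $[-1,1]$ lie in the strip. Let $\eta_0$ be the maximum of $|b|$ on their union. By Cauchy's estimate, the Taylor coefficients $b_j(t)$ of $b$ at $t\in[-1,1]$ satisfy $|b_j(t)|\le\eta_0\,4.5^{-j}$.

In the direct sum of the tensor powers of the Hilbert space, define
$$\Phi_x=\bigoplus_{j\ge0}\frac{1.1^j}N\sum_yb_j(t_{xy})\,w_{xy}^{\otimes j},\qquad\Psi_u=\bigoplus_{j\ge0}1.1^{-j}u^{\otimes j}.$$
Then $\|\Phi_x\|\le45\eta_0$, $\|\Psi_u\|\le3$, and
$$\tilde v_x=(Hv)_x+\langle\Phi_x,\Psi_u\rangle.$$
Put $\eta=135\eta_0$. The assumption on $s$ gives $\eta\le\varepsilon$. Rescale $\Phi$ and $\Psi$ by reciprocal factors so that both have norm at most $\sqrt\eta$.

Now define new items and ideal points by
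$$\tilde\phi(x)=\Big(\phi(x),\ \Phi_x,\ \sqrt{\eta-\|\Phi_x\|^2}\Big),\qquad\tilde u=\big(u,\ -\tfrac12\Psi_u,\ 0\big).$$
They lie in the ball of radius $\sqrt2$, and
$$\|\tilde\phi(x)-\tilde u\|^2=v_x+\langle\Phi_x,\Psi_u\rangle+\eta+\tfrac14\|\Psi_u\|^2.$$
This differs from $\tilde v_x$ by a term that does not depend on $x$. Since $\tilde v$ sums to zero, it is exactly the centered profile of the new model. Lemma 10 therefore gives (4) for the new model.

Keep each user's original anchor, so that $\mu$ and $\kappa$ are unchanged. The new parameters satisfy
$$\tilde\tau\le\tau+\tfrac94\eta,\qquad\tilde\theta_d\le\theta_d+\tfrac14\eta,\qquad0\le\tilde\rho-\rho\le4\eta.$$
By Lemma 9, the error of $\hat r$ relative to $\tilde\rho$ is at most $C(\tau+\theta_d+\varepsilon)$. The error relative to $\rho$ is at most twice this plus $32\eta^2$. ∎

## References

S. D. Ahipaşaoğlu, X. Li and K. Natarajan. A convex optimization approach for computing correlated choice probabilities with many alternatives. *IEEE Transactions on Automatic Control*, 2019.

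S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

E. Arias-Castro, C. Berenfeld and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding. arXiv:2310.00211, 2023.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

G. Canal, B. Mason, R. K. Vinayak and R. Nowak. One for all: Simultaneous metric and preference learning over multiple users. *NeurIPS*, 2022.

Y. Chen, Z. Ying and H. Zhang. Unfolding-model-based visualization: Theory, method and applications. *Journal of Machine Learning Research*, 2021.

C. H. Coombs. Psychological scaling without a unit of measurement. *Psychological Review*, 1950.

G. De Soete, J. D. Carroll and W. S. DeSarbo. The wandering ideal point model: A probabilistic multidimensional unfolding model for paired comparisons data. *Journal of Mathematical Psychology*, 1986.

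M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

L. Jain, K. Jamieson and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.

C. Mao and Y. Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 2022.

V. K. Mishra, K. Natarajan, H. Tao and C.-P. Teo. Choice prediction with semidefinite optimization when utilities are correlated. *IEEE Transactions on Automatic Control*, 2012.

J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 1993.

S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. *Theoretical Population Biology*, 1982.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 1938.

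G. So. Metric learning from lazy, opinionated crowds. Talk at MIT, March 2024.

G. Tatli, Y. Chen, B. Mason, R. Nowak and R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Z. Wang, G. So and R. K. Vinayak. Metric learning from limited pairwise preference comparisons. *UAI*, 2024. arXiv:2403.19629.

A. Xu and M. Davenport. Simultaneous preference and metric learning from paired comparisons. *NeurIPS*, 2020.
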